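\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\PY}{\mathrm{PY}}
\newcommand{\Hplug}{\hat H_{\mathrm{plugin}}}
\newcommand{\Hpym}{\hat H_{\mathrm{PYM}}}
\newcommand{\post}[1]{\langle #1\rangle}
\newcommand{\toP}{\xrightarrow{P}}

\title{Consistency of Pitman--Yor Mixture Entropy Estimation:\\
A Short Proof and a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the consistency of the Pitman--Yor Mixture (PYM) entropy estimator of Archer, Park and Pillow. Their main theorem asserts that PYM is consistent, under every proper or bounded improper mixing prior, whenever the number $K_N$ of distinct symbols in $N$ samples is $o(N^{1-1/C})$ for some $C$. This statement cannot be proved at full strength, because it is false: we give a counterexample with a uniform prior. We then determine exactly which distributions satisfy it. Under the original hypothesis, PYM is consistent for all such priors if and only if $K_N/(R_N\log N)$ is bounded in probability, where $R_N$ is the number of symbols seen at least twice. This condition holds for power-law, geometric and Poisson distributions. It is not needed if the prior keeps the discount parameter away from one. The consistency proof is short and elementary, and rests on a single factor-by-factor bound on the evidence.
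\end{abstract}

\noindent\textbf{Keywords:} entropy, Bayesian estimation, consistency, Pitman--Yor process, occupancy counts

\section{Introduction}

Estimates of Shannon's entropy are used to measure the variability of neural responses, the diversity of species and the richness of a vocabulary. In each of these settings the alphabet may be much larger than the sample, so an estimator must account for symbols it has never seen. \citet{Archer14} do this with a mixture of Pitman--Yor process priors, and call the posterior mean of the entropy the Pitman--Yor Mixture (PYM) estimator. Their main theorem says that, for essentially any mixing prior, PYM agrees asymptotically with the plugin estimator, provided the number of distinct symbols grows polynomially more slowly than the sample.

Our aim is a simple proof of this theorem, but the statement first needs repair. The Pitman--Yor model assigns the unseen symbols an entropy that grows like $1/(1-d)$ as the discount parameter $d$ approaches one. A sample with many singletons and few repeated symbols pushes the posterior toward $d=1$. This can make the estimate diverge along a subsequence even though all the stated hypotheses hold.

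We therefore prove the theorem, for all the priors it names, under one further condition on the distribution, and we show that this condition is necessary. The proof has two steps. We first bound the error at fixed parameters in terms of two simple quantities. We then control these quantities by cancelling high powers of them against factors of the evidence. Crude estimates suffice, because taking a root absorbs the losses.

Section~\ref{sec:basics} defines the estimators and reviews earlier work. Section~\ref{sec:theory} states the results. Appendix~\ref{app:mean} derives the posterior mean, Appendix~\ref{app:consistency} proves consistency, and Appendix~\ref{app:inconsistency} gives the converse and the counterexamples.

\section{Entropy Estimation}\label{sec:basics}

Let $\vx$ consist of $N$ independent draws from a fixed distribution $\pi=(\pi_i)_{i\ge1}$ with all $\pi_i>0$. We wish to estimate $H(\pi)=-\sum_i\pi_i\log\pi_i$. Write $K=K_N$ for the number of distinct symbols in $\vx$, and $n_1,\dots,n_K$ for their counts. Let $R=R_N$ be the number of counts that are at least two. Every symbol is eventually seen twice, so $R_N\to\infty$ almost surely.

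\subsection{Plugin estimator}

The entropy of the empirical distribution is
\[
\Hplug=\log N-\sum_{i=1}^K\frac{n_i}{N}\log n_i .
\]
It converges to $H(\pi)$ almost surely whenever $H(\pi)<\infty$ \citep{Antos01}. Following \citet{Archer14}, we express consistency as asymptotic agreement with $\Hplug$.

\subsection{The Pitman--Yor Mixture estimator}

The Pitman--Yor process $\PY(d,\alpha)$ has parameters in $\Theta=\{0\le d<1,\ \alpha>-d\}$. The evidence is the probability of the observed partition of the sample into symbols. By \citet{Pitman95}, it equals $L=VW/D$, where
\begin{equation}\label{eq:evidence}
V=\prod_{l=1}^{K-1}(\alpha+ld),\qquad
W(d)=\prod_{i=1}^K\prod_{j=1}^{n_i-1}(j-d),\qquad
D=\prod_{j=1}^{N-1}(\alpha+j).
\end{equation}
Define
\[
u=\frac1{1-d},\qquad w=\frac{\alpha+Kd}{\alpha+N},\qquad w_i=\frac{n_i-d}{\alpha+N}.
\]
Then $w+\sum_iw_i=1$, and $w$ is the expected mass of the unseen symbols. With $\psi$ the digamma function, the posterior mean of the entropy at fixed parameters is
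\begin{equation}\label{eq:mean}
H_{d,\alpha}=\psi(\alpha+N+1)-w\,\psi(1-d)-\sum_{i=1}^Kw_i\,\psi(n_i+1-d).
\end{equation}
This formula is due to \citet{Archer14}; we rederive it in Appendix~\ref{app:mean}.

By a \emph{prior} we mean any nonzero measure $\mu$ on $\Theta$ with
\[
B:=\int(\alpha+2)^{-2}\,\mathrm d\mu<\infty .
\]
This includes every proper prior and every bounded improper density. We write $\post f=\int fL\,\mathrm d\mu\big/\int L\,\mathrm d\mu$ for posterior expectation, and $\|f\|_p=\post{|f|^p}^{1/p}$. The PYM estimator is
\[
\Hpym=\post{H_{d,\alpha}} .
\]

\subsection{Earlier results}

The main theorem of \citet[Section~5]{Archer14} assumes that
\begin{equation}\tag{K}\label{eq:K}
K_N=o(N^{1-1/C})\ \text{in probability, for some constant } C>0,
\end{equation}
and concludes, for every proper or bounded improper prior, that
\begin{equation}\label{eq:claim}
\Hpym-\Hplug\toP0 .
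\end{equation}
Since $K_N\ge1$, only $C>1$ is possible. Their argument splits the integral over $\alpha$ into a head and a tail, and treats the tail with two Beta-integral representations and Stirling's formula. We know of no other proof, and of no earlier correction.

Two steps of that argument (Appendix~C of the arXiv version) lose control of the pole at $d=1$. For the head, the term containing $\psi(1-d)$ is discarded because its integral is finite for each $N$, but this gives no bound as $N$ grows. For the tail, the bound $H_{d,\alpha}\le\psi(\alpha+N+1)$ is used, but by \eqref{eq:mean} it fails as $d\to1$.

The closest later work is that of \citet{Hernandez22}, who approximate PYM in the undersampled regime. They single out the statistic $R$, the factor $(1-d)^R$ in the evidence, and the contribution $1/(1-d)$ of the tail to the entropy. They also observe that concentrated coincidences lead PYM to infer a long tail. This is the mechanism behind our results. \citet{Franssen22} prove a Bernstein--von Mises theorem for $d$, assuming regular variation of $\pi$ and regularity of the prior. \citet{Martinez23} proves convergence of the posterior mean entropy by a martingale argument when $\pi$ is itself drawn from the prior, which does not settle the question for a given $\pi$.

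Several of our devices are borrowed. The bound $\alpha+ld\le\alpha+l$, and the cancellation of the pole of $\psi(1-d)$ by a factor of $W$, appear in the proof by \citet{Archer14} that PYM is finite. Bounding a posterior's normalizer from below on a fixed set of positive prior mass is standard \citep{Schwartz65}. Distributions built from rapidly growing blocks of equiprobable symbols are a familiar source of irregular occupancy counts \citep{Gnedin07,Bogachev08,Barbour09}.

\section{Theoretical properties of PYM}\label{sec:theory}

We begin with what is true under exactly the original hypotheses. All proofs are in the appendices. They also show that, under \eqref{eq:K}, $\Hpym$ is well defined with probability tending to one.

\begin{theorem}\label{thm:expansion}
If $\pi$ satisfies \eqref{eq:K}, then for every prior
\[
\Hpym-\Hplug-\post{wu}\toP0 .
\]
If moreover the prior is supported on $\{d\le d_0\}$ for some $d_0<1$, then \eqref{eq:claim} holds.
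\end{theorem}

Thus the only obstruction to consistency is the nonnegative term $\post{wu}$. In particular, the original theorem is correct for every mixture of Dirichlet processes ($d=0$). For general priors, what matters is the statistic
\[
T=T_N=\frac{K_N}{R_N\log N},
\]
which we take to be infinite if $R_N=0$. The relevant condition is that $T_N$ be bounded in probability:
\begin{equation}\tag{R}\label{eq:R}
\lim_{M\to\infty}\ \limsup_{N\to\infty}\ \Prob(T_N>M)=0 .
\end{equation}
Our main result is the following.

\begin{theorem}\label{thm:main}
Suppose $\pi$ satisfies \eqref{eq:K}.
\begin{enumerate}
\item[(a)] If \eqref{eq:R} holds, then \eqref{eq:claim} holds for every prior, and in particular for every proper or bounded improper prior.
\item[(b)] If \eqref{eq:R} fails, then \eqref{eq:claim} fails for some proper prior with a bounded density.
\end{enumerate}
\end{theorem}

Part (a) therefore covers every distribution for which the original theorem is true. Condition \eqref{eq:R} asks only that a fraction of order at least $1/\log N$ of the observed symbols be repeated. It holds automatically for tails that decay steadily, at least as fast as a summable power law.

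\begin{proposition}\label{prop:regular}
Suppose there are constants $a>0$ and $b>1$ such that $\pi_j\le a\,\pi_i\,(i/j)^b$ for all $j\ge i$. Then \eqref{eq:K} and \eqref{eq:R} hold, so \eqref{eq:claim} holds for every prior.
\end{proposition}

This covers $\pi_i\asymp i^{-b}$ for every $b>1$. It also covers every $\pi$ for which $i^2\pi_i$ is eventually decreasing, such as the geometric and Poisson distributions. A power-law upper bound on $\pi_i$ is not enough by itself.

\begin{theorem}\label{thm:counter}
\leavevmode
\begin{enumerate}
\item[(a)] Let $(d,\alpha)$ have the uniform prior on the unit square. There is a distribution of finite entropy, satisfying \eqref{eq:K} with $C=8$, such that $\Hpym-\Hplug\to\infty$ in probability along a sequence of sample sizes.
\item[(b)] There is a distribution of finite entropy that satisfies \eqref{eq:K} for every $C>1$ but violates \eqref{eq:R}.
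\end{enumerate}
\end{theorem}

Part (a) shows that the failure does not require an exotic prior. Part (b), together with Theorem~\ref{thm:main}(b), shows that no restriction on $C$ rescues the original statement.

\section{Conclusion}

Under the growth condition of Archer, Park and Pillow, the concentration parameter causes no inconsistency, but the discount parameter can. Their theorem holds for precisely those distributions that produce enough repeated symbols, and for these it follows from two elementary moment bounds. A practitioner who wants consistency under the growth condition alone can obtain it by truncating the prior at any $d_0<1$.

\appendix

\section{Derivation of the Posterior Mean}\label{app:mean}

We use two standard facts.
\begin{itemize}
\item Given the data, the weights of $\PY(d,\alpha)$ are distributed as $(p_1,\dots,p_K,p_*\pi')$. Here $(p_1,\dots,p_K,p_*)\sim\mathrm{Dir}(n_1-d,\dots,n_K-d,\alpha+Kd)$ and, independently, $\pi'\sim\PY(d,\alpha+Kd)$ \citep[Corollary~20]{Pitman96}.
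\item A size-biased pick from the weights of $\PY(d,\alpha)$ has the $\mathrm{Beta}(1-d,\alpha+d)$ law \citep{Pitman97}.
\end{itemize}
Entropy is the mean negative logarithm of a size-biased pick, so $\E H(\pi')=\psi(\alpha+Kd+1)-\psi(1-d)$. For $X\sim\mathrm{Beta}(a,b)$,
\[
\E[-X\log X]=\frac a{a+b}\,[\psi(a+b+1)-\psi(a+1)].
\]
Now take expectations in $H=-\sum_ip_i\log p_i-p_*\log p_*+p_*H(\pi')$. The two terms $w\,\psi(\alpha+Kd+1)$ cancel, leaving \eqref{eq:mean}.

\section{Proofs of Consistency Results}\label{app:consistency}

Put $s=\alpha+K+1$. We first bound the error at fixed parameters in terms of $s$ and $u$.

\begin{lemma}\label{lem:fixed}
For every sample and every $(d,\alpha)\in\Theta$, we have $0<w\le s/N$ and
\[
\bigl|H_{d,\alpha}-\Hplug-wu\bigr|\le(3+\log N)\,\frac sN .
\]
\end{lemma}

\begin{proof}
Since $\alpha>-d>-1$, we have $0<w\le\frac{\alpha+K}{\alpha+N}\le\frac{\alpha+K+1}{\alpha+N+1}\le s/N$. Also $w_i\le n_i/N$, because $-Nd\le n_i\alpha$. The differences $n_i/N-w_i$ are thus nonnegative, and they sum to $w$.

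The function $\psi$ is increasing and satisfies $\log x-1/x\le\psi(x)\le\log x$, so
\begin{equation}\label{eq:digamma}
-1/n\le\psi(n+y)-\log n\le y/n\qquad(n\ge1,\ y\ge0).
\end{equation}
Substituting $\psi(1-d)=\psi(2-d)-u$ into \eqref{eq:mean} gives
\begin{align*}
H_{d,\alpha}-\Hplug-wu
={}&[\psi(\alpha+N+1)-\log N]-w\,\psi(2-d)\\
&+\sum_iw_i\,[\log n_i-\psi(n_i+1-d)]+\sum_i\Bigl(\frac{n_i}N-w_i\Bigr)\log n_i .
\end{align*}
By \eqref{eq:digamma}, the first three terms are at most $s/N$, $w$ and $K/N$ in absolute value. The last lies in $[0,w\log N]$. Both $w$ and $K/N$ are at most $s/N$.
\end{proof}

Next we bound the posterior moments of $s$ and $u$. We need two properties of $W$. First, $W$ contains exactly $R$ factors with $j=1$, so both $W$ and $u^RW$ are nonincreasing in $d$. Second, $\prod_{j=1}^{n-1}(j-d)\ge(1-d)(n-2)!$ for $n\ge2$, so
\begin{equation}\label{eq:W}
(uN)^{-R}\,W(0)\le W(d)\le W(0).
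\end{equation}

\begin{lemma}\label{lem:moments}
Fix a prior and $\varepsilon>0$. There is a constant $c$ such that, for every sample with $R\ge2$ and $4K\log N\le N$, the posterior is proper and
\[
\|s\|_2\le c\,K\log N,\qquad \|u\|_2\le c\,N^{c/R+\varepsilon T}.
\]
\end{lemma}

\begin{proof}
Let $m$ be an integer with $0\le m\le\lceil K\log N\rceil$. The hypotheses give $K+m+3\le N$. Consider the factors $\alpha+j$ of $D$ in order. The product of the first $K$ is at least $V$, since $\alpha+l\ge\alpha+ld$ and $\alpha+K\ge1$. Each of the next $m+2$ is at least $s$, and $s\ge\alpha+2$. Each remaining factor exceeds $j-1$. Hence
\[
\frac{s^mV}{D}\le\frac1{(\alpha+2)^2}\cdot\frac{(K+m+1)!}{(N-2)!}.
\]
Taking $m=0$ shows that the posterior is proper.

For positive integers $A$, the sets $G_A=\{\alpha\le A,\ u\le A,\ \alpha+d\ge1/A\}$ have finite prior mass and increase to $\Theta$. On $G_A$,
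\[
D\le(N-1)!\binom{N-1+A}{A}\le(N-2)!\,N^{A+1}.
\]
Let $G\subseteq G_A$ have positive prior mass, and bound the normalizer from below by $\int_GL\,\mathrm d\mu$. The last two displays then give, for every function $f\ge0$ of $d$,
\begin{equation}\label{eq:key}
\post{s^mf}\le\frac{B\,N^{A+1}}{\mu(G)}\,(K+m+1)!\;\frac{\sup_d\,fW}{\inf_G\,VW}.
\end{equation}
We apply this twice. In each case $A$, $G$ and the constants depend only on $\mu$ and $\varepsilon$.

\medskip\noindent\emph{Bound on $s$.} Take $G=G_A$ with $\mu(G_A)>0$, $f=1$, and $m=\lceil K\log N\rceil\ge2$. On $G$ we have $V\ge A^{-K}$ and, by \eqref{eq:W}, $W\ge(AN)^{-K}W(0)$. Also $(K+m+1)!\le N^K(K+m+1)^m$. Thus \eqref{eq:key} gives
\[
\post{s^m}\le N^{c_1K}(K+m+1)^m .
\]
Since $N^{K/m}\le e$, it follows that $\|s\|_2\le\|s\|_m\le e^{c_1}(K+m+1)\le cK\log N$.

\medskip\noindent\emph{Bound on $u$.} If $\mu\{d\ge e^{-\varepsilon}\}=0$, then $u$ is bounded almost everywhere and we are done. Otherwise choose $A$ so that $G=G_A\cap\{d\ge e^{-\varepsilon}\}$ has positive mass. On $G$ we have $\alpha+d\ge1/A$ and $\alpha+ld\ge(l-1)e^{-\varepsilon}$, so $V\ge A^{-1}(K-2)!\,e^{-\varepsilon K}$. Take $m=0$ and $f=u^R\,\mathbf 1_{\{u>A\}}$. Since $u^RW$ and $W$ are nonincreasing,
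\[
\sup_d\,fW\le A^R\,W(1-1/A)\le A^R\inf_GW .
\]
Also $(K+1)!/(K-2)!\le N^3$. Thus \eqref{eq:key} gives
\[
\post{u^R}\le A^R+\post f\le A^RN^{c_2}e^{\varepsilon K}.
\]
Since $e^{K/R}=N^T$, it follows that $\|u\|_2\le\|u\|_R\le A\,N^{c_2/R+\varepsilon T}$.
\end{proof}

The consistency results now follow directly.

\begin{proof}[Proof of Theorem~\ref{thm:expansion} and Theorem~\ref{thm:main}(a)]
With probability tending to one, $K\le N^{1-1/C}$ and the sample satisfies the hypotheses of Lemma~\ref{lem:moments}. On this event, the two lemmas and the Cauchy--Schwarz inequality give
\begin{align*}
\bigl|\Hpym-\Hplug-\post{wu}\bigr|&\le c\,N^{-1/C}(3+\log N)\log N,\\
0\le\post{wu}\le\|s\|_2\|u\|_2/N&\le c\,N^{-1/C}\,\|u\|_2\log N .
\end{align*}
The first bound tends to zero, and so does the second if $u\le1/(1-d_0)$. This proves Theorem~\ref{thm:expansion}.

Now assume \eqref{eq:R}. Fix $M>0$ and take $\varepsilon=1/(4CM)$. Since $R_N\to\infty$, we have $c/R\le1/(4C)$ with probability tending to one. If also $T\le M$, then $\|u\|_2\le cN^{1/(2C)}$, and the second bound again tends to zero. Hence, for every $\delta>0$,
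\[
\limsup_N\Prob\bigl(|\Hpym-\Hplug|>\delta\bigr)\le\limsup_N\Prob(T_N>M).
\]
Letting $M\to\infty$ completes the proof.
\end{proof}

To verify \eqref{eq:K} in examples, note that
\begin{equation}\label{eq:EK}
\E K_N\le\sum_i\min(1,N\pi_i)\le N^\beta\sum_i\pi_i^\beta\qquad(0<\beta<1).
\end{equation}
If the last sum is finite, then $H(\pi)<\infty$, and Markov's inequality gives \eqref{eq:K} whenever $1-1/C>\beta$.

\begin{proof}[Proof of Proposition~\ref{prop:regular}]
Taking $i=1$ gives $\pi_j=O(j^{-b})$, so \eqref{eq:K} follows from \eqref{eq:EK} with $1/b<\beta<1$.

Fix $\lambda\ge2$, and let $k$ be the first index with $N\pi_k<\lambda$. For large $N$ we have $k\ge2$. By Chebyshev's inequality, each symbol $i<k$ is seen fewer than twice with probability at most $4/\lambda$. By Markov's inequality, $R\ge(k-1)/2\ge k/4$ with probability at least $1-8/\lambda$. On the other hand,
\[
\E K\le k+N\sum_{j>k}\pi_j\le k+a\lambda\sum_{j>k}(k/j)^b\le k\Bigl(1+\frac{a\lambda}{b-1}\Bigr).
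\]
So $K/R\le4\lambda\bigl(1+a\lambda/(b-1)\bigr)$ with probability at least $1-9/\lambda$. As $\lambda$ is arbitrary, $T_N\toP0$, which gives \eqref{eq:R}.
\end{proof}

\section{Proofs of Inconsistency Results}\label{app:inconsistency}

Both negative results follow from one lemma, which says that a large value of $T$ forces the posterior toward $d=1$. Let $I_N=\{d:N\le u\le2N\}$, an interval of length $1/(2N)$.

\begin{lemma}\label{lem:lower}
Let the prior on $(d,\alpha)$ be uniform on $J\times(0,1]$, where $I_N\subseteq J\subseteq[0,1)$, and let the sample have $R\ge2$. Suppose $U\ge2$, and every $d\in J$ with $u\ge T/31$ has $u\ge U$. Then
\[
\Hpym-\Hplug\ge\frac KN\Bigl(\frac U4-8\log N\Bigr).
\]
\end{lemma}

\begin{proof}
We have $N\ge4$ and $T\le N$, so $I_N\subseteq\{u\ge T/31\}$. Take $d\in I_N$ and any $d'\in[0,1)$ with $1/(1-d')<T/31$. Then $d-d'\ge30/T$. For $0<\alpha\le1$ and $l\ge1$,
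\[
\frac{\alpha+ld}{\alpha+ld'}\ge1+\frac{d-d'}2\ge e^{(d-d')/3}\ge e^{10/T}.
\]
The product $V$ has $K-1\ge K/2$ factors, and $D$ does not depend on $d$. Using \eqref{eq:W},
\[
\frac{L(d,\alpha)}{L(d',\alpha)}\ge e^{5K/T}(2N^2)^{-R}\ge N^{5R}N^{-3R}\ge2N .
\]
For each $\alpha$, the integral of $L$ over $I_N$ is therefore at least its integral over $\{u<T/31\}$. So the event $\{u\ge U\}$ has posterior probability at least $1/2$.

On this event $d\ge1/2$, so $w\ge Kd/N\ge K/(2N)$. Hence $\post{wu}\ge KU/(4N)$. Since $s\le K+2\le2K$, the remainder in Lemma~\ref{lem:fixed} is at most $8K(\log N)/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Suppose \eqref{eq:R} fails. Since $R_N\to\infty$, we can choose $\eta>0$ and, recursively, integers $N_0=4$ and $N_k>2N_{k-1}$ such that
\[
\Prob\bigl(R_{N_k}\ge2,\ T_{N_k}>62N_{k-1}\bigr)\ge\eta\qquad(k\ge1).
\]
Let the prior be uniform on $J\times(0,1]$, where $J=\bigcup_kI_{N_k}$. This is a fixed proper prior with a bounded density.

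At $N=N_k$, on the event above, the requirement $u\ge T/31$ excludes the intervals $I_{N_j}$ with $j<k$. So Lemma~\ref{lem:lower} applies with $U=N$. For all large $k$ it gives $\Hpym-\Hplug\ge K/5\ge2/5$ with probability at least $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Let $t_1=2$ and $t_{k+1}=t_k^6$, and let $\rho_1>\rho_2>\dots$ be positive numbers with sum one. Divide the alphabet into blocks, the $k$th consisting of $t_k^6$ equiprobable symbols of total mass $\rho_k$. Then
\begin{equation}\label{eq:blocks}
\sum_i\pi_i^\beta=\sum_kt_k^{6(1-\beta)}\rho_k^\beta .
\end{equation}

Write $t=t_k$ and take $N=N_k=\lceil t^3/\rho_k\rceil$. Let $S$ be the number of draws in block $k$; it is binomial with mean in $[t^3,t^3+1]$. Let $Y$ be the number of pairs of draws that coincide at a symbol in block $k$ or later. Then
\[
\E Y=\binom N2\sum_{j\ge k}\frac{\rho_j^2}{t_j^6}\le\frac{(N\rho_k)^2}{t^6}\le2 .
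\]
By the Chebyshev and Markov inequalities, $S\ge3t^3/4$ and $Y\le t$ with probability tending to one as $k\to\infty$. The earlier blocks contain $t_2+\dots+t_k\le2t$ symbols, so $R\le2t+Y$. Also $K\ge S-Y$, since $n-1\le\binom n2$. Therefore, with probability tending to one,
\begin{equation}\label{eq:counts}
K\ge\frac{t^3}2,\qquad 2\le R\le3t,\qquad T\ge\frac{t^2}{6\log N}.
\end{equation}

(a) Take $\rho_k\propto1/t_k$. The sum \eqref{eq:blocks} is finite for $\beta>6/7$. Since $6/7<7/8$, the entropy is finite and \eqref{eq:K} holds with $C=8$. Here $N\asymp t^4$. Apply Lemma~\ref{lem:lower} with $J=[0,1)$ and $U=T/31$. By \eqref{eq:counts}, there is a constant $c>0$ such that, with probability tending to one,
\[
\Hpym-\Hplug\ge\frac{c\,t_k}{\log t_k}\longrightarrow\infty .
\]

(b) Take $\rho_k\propto e^{-t_k}$. The sum \eqref{eq:blocks} is finite for every $\beta>0$, so the entropy is finite and \eqref{eq:K} holds for every $C>1$. Here $\log N\sim t$, so \eqref{eq:counts} gives $T_{N_k}\to\infty$ in probability, and \eqref{eq:R} fails.
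\end{proof}

\end{document}
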